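# On the Number of Reflows Needed to Straighten Rectified Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified Flow (RF) is retrained on its own outputs, a procedure called reflow, to make its trajectories straight. The general guarantee is that the best of the first $K$ flows has straightness error $O(1/K)$. Experiments and recent theory suggest that far fewer rounds may suffice when one starts from independent Gaussian noise. We show that the guarantee cannot be improved, even from this start and with exact drifts.

In every dimension $d\ge3$, given any $a_1,\dots,a_K\ge0$ with sum at most one, we construct a finitely supported target in $[-1,1]^d$ whose $k$-th flow has error at least $ca_k$ for every $k\le K$. The constant $c>0$ is universal. In fixed dimension, the worst-case number of rounds needed to reach error $\epsilon$ is therefore $\Theta(1/\epsilon)$. The last iterate has no uniform rate: any prescribed round can have error at least $c$. The proof rests on a second result, that the first rectification can realize every finite planar pattern of noise–data pairs, up to scale.

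## 1 Introduction

Flow matching generates samples by integrating an ODE from noise to data (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023). The integration is cheap when the trajectories are nearly straight. To obtain such trajectories, Liu et al. (2023) proposed fitting a new flow to the endpoint pairs of the previous one. They proved that the straightness errors of the successive flows are summable, so the best of $K$ flows has error $O(1/K)$.

In practice the second flow, 2-RF, is often nearly straight already (Lee et al., 2024). Bansal et al. (2024) began the rigorous study of this observation. They bounded sampling error in terms of curvature and gave conditions under which 2-RF is exactly straight. They conjectured that this always holds for Gaussian noise and a Gaussian-mixture target. Pham et al. (2026) found sharp conditions for mixtures and for strongly log-concave targets, and their examples disprove the conjecture.

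Those examples concern the second flow. They leave room for a bounded number of further rounds to finish the job, or for the error to decay geometrically. Other work treats fixed points and limit points of reflow (Hertrich et al., 2025; Chambolle and Hertrich, 2026). To our knowledge, no lower bound growing with the required accuracy was known for the independent Gaussian start.

This paper determines the worst-case behavior over every finite horizon. Up to a constant, any error profile allowed by the bound of Liu et al. is a lower bound for some finite dataset.

There are three parts to the proof. We show that 1-RF can realize arbitrary finite patterns. We design a configuration in which the amount of colliding mass doubles every four rounds. Finally, we embed many copies of it in a 1-RF coupling and show that they evolve as designed, whatever happens elsewhere.

**Notations.** We write $\varphi$ for the standard Gaussian density in the dimension of its argument, and $\Phi$ for the univariate distribution function. A *finite target* is a finitely supported probability measure. The map $\Pi:\mathbb R^3\to\mathbb R^2$ keeps the first two coordinates, and the third coordinate is called *height*.

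## 2 Preliminaries

**Rectified flow.** Let $\pi$ be the law of a pair $(X_0,X_1)$, with $X_0\sim N(0,I_d)$ and bounded $X_1\sim\rho$. Put
$$X_t=(1-t)X_0+tX_1,\qquad v_t(x)=\mathbb E[X_1-X_0\mid X_t=x].$$
After the first round, $v$ may be discontinuous. We therefore use the weak formulation of Chambolle and Hertrich (2026).

**Definition 1.** A *rectification* of $\pi$ is a random absolutely continuous path $\mathcal Z=(Z_t)_{t\in[0,1]}$ with $\dot Z_t=v_t(Z_t)$ for almost every $t$ and $\mathrm{Law}(Z_t)=\mathrm{Law}(X_t)$ for every $t$. A *reflow sequence for $\rho$* starts from $\pi^0=N(0,I_d)\otimes\rho$, takes a rectification $\mathcal Z^k$ of $\pi^{k-1}$, and sets $\pi^k=\mathrm{Law}(Z_0^k,Z_1^k)$. We call $\mathcal Z^k$ the $k$-RF.

Rectifications always exist, by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). If the ODE has unique solutions, this is the usual RF. Our lower bounds hold for every reflow sequence, so they need no uniqueness assumption.

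**Straightness.** The error of Liu et al. (2023) is
$$S(\mathcal Z)=\int_0^1\mathbb E|Z_1-Z_0-\dot Z_t|^2dt.$$
Jensen's inequality gives $S(\mathcal Z)\le\mathbb E|X_1-X_0|^2-\mathbb E|Z_1-Z_0|^2$. Telescoping yields their bound, which for targets in $[-1,1]^d$ reads
$$\sum_{k\ge1}S(\mathcal Z^k)\le2d.\tag{1}$$
Bansal et al. (2024) use the mean squared acceleration $\gamma_1$ and its largest average $\gamma_{2,T}$ over $T$ equal subintervals. They show that $\gamma_{2,T}\ge\gamma_1\ge S$. We set both parameters to $\infty$ when the velocity along paths is not absolutely continuous.

**A change of variables.** Put $\lambda=t/(1-t)$ and $Y_\lambda=Z_t/(1-t)$. The ODE becomes
$$Y_\lambda'=m(\lambda,Y_\lambda),\qquad m(\lambda,y)=\mathbb E[X_1\mid X_0+\lambda X_1=y],\tag{2}$$
with $Z_1=\lim_{\lambda\to\infty}Y_\lambda/\lambda$. A coupling is thus a distribution of *lines*, with starting point $X_0$ and velocity $X_1$. The drift $m$ is their momentum density divided by their mass density. Applying Cauchy–Schwarz on $[0,t]$ gives
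$$S(\mathcal Z)\ge\frac{\mathbb E|Y_\lambda-Y_0-\lambda Z_1|^2}{\lambda(1+\lambda)}\qquad(\lambda>0).\tag{3}$$

## 3 How many reflows are needed?

Our main result is a converse to (1).

**Theorem 1 (Every error profile can be forced).** *There is a universal $c>0$ with the following property. Let $d\ge3$, and let $a_1,\dots,a_K\ge0$ satisfy $\sum_ka_k\le1$. There is a finite target in $[-1,1]^d$ for which every reflow sequence satisfies*
$$S(\mathcal Z^k)\ge c\,a_k,\qquad k=1,\dots,K.$$

Taking the $a_k$ equal, or taking one of them equal to one, gives the following.

**Corollary 1.** *Let $d\ge3$ and $0<\epsilon<c$.*

1. *Every target in $[-1,1]^d$ reaches $S(\mathcal Z^k)\le\epsilon$ for some $k\le\lceil2d/\epsilon\rceil$. Some finite target in this cube requires $k\ge c/\epsilon$.*
2. *For every $k$, some finite target in this cube has $\gamma_{2,T}(\mathcal Z^k)\ge\gamma_1(\mathcal Z^k)\ge S(\mathcal Z^k)\ge c$ for all $T$.*

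The curvature also causes sampling error. If $\pi^{k-1}$ is deterministic, the first step of the two-step Euler sampler for $k$-RF lands exactly at $X_{1/2}$. The sampler's output therefore has law
$$\widehat\rho^{\,k}=\mathrm{Law}\big(X_{1/2}+\tfrac12v_{1/2}(X_{1/2})\big),\qquad(X_0,X_1)\sim\pi^{k-1}.$$
We use this formula to define $\widehat\rho^{\,k}$ for every reflow sequence.

**Theorem 2 (Two-step sampling).** *There are universal $c',R>0$ such that, for every $k\ge3$, some finite target $\rho$ in $[-R,R]^3$ satisfies $W_2(\widehat\rho^{\,k},\rho)\ge c'$ for every reflow sequence.*

Both theorems are proved in Appendix C. The next two sections describe the ingredients.

## 4 What can the first rectification do?

For a finite target, 1-RF is unique. The *cell* of an atom is the set of noise points that 1-RF sends to it. Cells are open and cover almost all of the space (Lemma 2).

### 4.1 Arbitrary finite patterns

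Optimal transport pairs points monotonically. The first rectification obeys no comparable constraint.

**Theorem 3 (Every finite pattern occurs).** *Let $z_1,\dots,z_n\in\mathbb R^2$ be distinct, and let $x_1,\dots,x_n\in\mathbb R^2$ be arbitrary. There are $\alpha,\beta>0$ and a finite planar target such that $\alpha z_i$ lies in the cell of the atom $\beta x_i$ for every $i$.*

**Proof sketch.** Replace an atom by a very small cluster. The flow first deforms the atom's cell, and only later chooses a point of the cluster. Nested clusters compose these deformations. Targets with two or three collinear atoms give enough explicit deformations to rearrange any finite set. The proof is in Appendix A.2.

The trapping of trajectories by clusters was studied by Gao and Li (2024). Steering finitely many points with one-dimensional deformations is familiar from neural ODE control (Ruiz-Balet and Zuazua, 2023).

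### 4.2 Thin layers

We next add a third coordinate and control it at a fine scale. Fix a planar target $\sum_ip_i\delta_{x_i}$, and let $i(z)$ index the cell containing $z$. Divide $(0,1)$ into $N$ equal *blocks*. For each $i$, let $Q_i$ be a nondecreasing step function on $(0,1)$. On each block, require that $Q_i$ take at most three values, all inside that block, and have mean equal to the block's midpoint.

**Proposition 1.** *Let $Z_0=(z,s)$ and $Z_1=(x_I,\xi)$ be the 1-RF coupling for the target $\sum_ip_i\delta_{x_i}\otimes(Q_i)_\#\mathrm{Leb}$. Let*
$$\mathcal B=\big\{Z_1\ne\big(x_{i(z)},Q_{i(z)}(\Phi(s))\big)\big\}.$$
*For any such choices of the $Q_i$, as $N\to\infty$,*
$$\mathbb E\big[(1+N|\xi-\Phi(s)|)\mathbf 1_{\mathcal B}\big]\to0.$$

Thus 1-RF agrees with a Knothe–Rosenblatt map even within a block. Carlier et al. (2010) obtain such maps as limits of optimal transport. The proof of Proposition 1 is in Appendix A.3.

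## 5 A configuration with delayed collisions

Consider the six *labels*
$$\circ=(0,0),\quad{\leftarrow}=(-1,0),\quad{\rightarrow}=(1,0),\quad{\uparrow}=(0,1),\quad{\downarrow}=(0,-1),\quad{\searrow}=(1,-1).$$
Write $\mathcal A$ for this set. Fix $\alpha,\beta>0$, and put $\lambda_*=\alpha/\beta$ and $\lambda_0=\lambda_*/10$.

We place eight *sites* at the points $\alpha P_j$ of the table below. In the coordinates $(\Phi(z_1),\Phi(z_2))$, site $j$ is an open square of side $r$ centered at the image of $\alpha P_j$. The one exception is site 1, whose width is $r+\varepsilon$. All widths refer to these coordinates, in which Gaussian mass is area.

| $j$ | $P_j$ | fresh label $x(j)$ | used label | active label in $\Sigma_0,\Sigma_1,\Sigma_2,\Sigma_3$ |
|---|---|---|---|---|
| 1 | $(0,0)$ | ∘ | ← | |
| 2 | $(10,0)$ | ↑ | ← | ↑, ↑, ↑, ∘ |
| 3 | $(10,1)$ | → | ↑ | →, →, ∘, ↑ |
| 4 | $(20,0)$ | ↘ | ← | ↘, ↘, ↓, ∘ |
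| 5 | $(20,-1)$ | ∘ | ↓ | ∘, ∘, ∘, ↓ |
| 6 | $(30,0)$ | ← | ↘ | ∘, ↓, ↘, ↘ |
| 7 | $(30,1)$ | ↓ | → | ↓, ∘, →, → |
| 8 | $(40,0)$ | ← | ∘ | |

In the state $\Sigma_{\rm in}$, every site carries its fresh label. In the state $\Sigma_l(\mu)$, sites 1 and 8 carry their used labels. Each other site is cut into three vertical strips: a used strip of width $\mu-\varepsilon$, an active strip of width $\mu$, and a fresh remainder. These are listed from left to right in sites 2–5, and from right to left in sites 6 and 7. An uncut site counts as one strip.

A state defines a measure on lines: each strip has density $\varphi$ and moves with $\beta$ times its label. Call a Lipschitz solution of (2) *regular* if, at almost every time, it lies in some moving strip and on the edge of none.

**Lemma 1 (Doubling).** *Suppose that each site has diameter at most $\alpha/100$ and that $\varepsilon\le\mu\le r/4$. Rectification acts by*
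$$\Sigma_{\rm in}\to\Sigma_0(\varepsilon),\qquad\Sigma_0(\mu)\to\Sigma_1(\mu)\to\Sigma_2(\mu)\to\Sigma_3(\mu)\to\Sigma_0(2\mu).$$
*More precisely, take a regular path starting in a site, off the strip edges of both states. Until time $\lambda_0$, its velocity is $\beta$ times the old label of its starting point. After time $50\lambda_*$, it is $\beta$ times the new label.*

The proof is in Appendix B. By choosing $\varepsilon$ exponentially small, we make the active strips reach a fixed width at any prescribed round.

**Proof sketch for Theorem 1.** Theorem 3 prescribes velocities near finitely many points, but Lemma 1 needs exact rectangles with nothing around them. Proposition 1 supplies this geometry. We build thin layers whose lower boundaries have eight pits, with the sites as horizontal sections. Material below a layer moves down, and material above it moves up. The second rectification fills the pits with the fresh labels, and Lemma 1 then applies in every section. The pits occupy a fixed fraction of each layer. We tune a fraction proportional to $a_k$ of the layers to round $k$.

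## 6 Conclusion

Independent Gaussian noise gives no worst-case improvement over the $O(1/K)$ guarantee for reflow. No number of rounds chosen in advance makes the error uniformly small over bounded targets. Guarantees for a few rounds must therefore use properties of the target, as those of Bansal et al. (2024) and Pham et al. (2026) do.

Our targets have many atoms at widely separated scales, and we have not estimated $c$. The results make no claim about typical datasets.

**Open problem.** The target in Theorem 1 depends on the horizon $K$. Can a single target force an infinite summable profile? We also leave open the case $d=2$, and the case of Gaussian mixtures with positive component variance.

# Appendix

## A Proofs for the first rectification

### A.1 Cells and clusters

For the independent coupling with target $\sum_ip_i\delta_{x_i}$,
$$m(\lambda,y)=\sum_iw_i(\lambda,y)x_i,\qquad w_i\propto p_ie^{-|y-\lambda x_i|^2/2}.\tag{4}$$
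This field is smooth and bounded, with $\nabla_ym=\lambda\,\mathrm{Cov}_w(x)\succeq0$. Let $\Psi_\lambda$ be its flow. Let $\Delta$ be the least distance between atoms, with $\Delta=1$ for a single atom.

**Lemma 2.** *The cell $C_i$ is open and has Gaussian measure $p_i$. On $C_i$, the limit $G_i=\lim_{\lambda\to\infty}(\Psi_\lambda-\lambda x_i)$ exists and is continuous. It satisfies $|G_i(z)-G_i(z')|\ge|z-z'|$ and pushes the Gaussian conditioned on $C_i$ to $N(0,I)$.*

*Proof.* In the cone $|y-\lambda x_i|<\lambda\Delta/4$, formula (4) gives $|m-x_i|\le Ce^{-\lambda^2\Delta^2/4}$. After a fixed time, the cone is therefore forward invariant, and $\Psi_\lambda-\lambda x_i$ converges uniformly on trajectories inside it. The cell consists of the points whose trajectories visit the cone after that time. This proves openness and continuity.

Distances do not decrease because $\nabla m\succeq0$. The claims about measures follow by letting $\lambda\to\infty$ in $\mathrm{Law}(\Psi_\lambda(X_0))=\sum_ip_iN(\lambda x_i,I)$. ∎

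In one dimension, the cells are consecutive intervals and each $G_i$ is the increasing rearrangement. For product targets, the flow acts coordinatewise.

**Lemma 3 (Splitting atoms).** *Replace each $\delta_{x_i}$ by the law of $x_i+\eta\xi$, where $\xi\sim\nu_i$ and $\nu_i$ is a fixed finite target. Suppose $z\in C_i$ and $G_i(z)$ lies in the $\nu_i$-cell of an atom $\xi$. Then $z$ lies in the cell of $x_i+\eta\xi$ for all small $\eta>0$.*

*Proof.* In the cone of $x_i$, uniformly for small $\eta$, the new drift is
$$x_i+\eta\,m^{\nu_i}(\eta\lambda,y-\lambda x_i)+O(e^{-\lambda^2\Delta^2/8}).$$
On bounded time intervals, the new trajectory $Y$ converges to $\Psi(z)$. For large $\Lambda$ and small $\eta$, it therefore stays in this cone after time $\Lambda$.

Put $V_\tau=Y_{\tau/\eta}-\tau x_i/\eta$. For $\tau\ge\eta\Lambda$,
$$V_\tau'=m^{\nu_i}(\tau,V_\tau)+O\big(\eta^{-1}e^{-\tau^2\Delta^2/(8\eta^2)}\big).$$
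The integral of the error is $O(\int_\Lambda^\infty e^{-\lambda^2\Delta^2/8}d\lambda)$. Let $\eta\to0$ and then $\Lambda\to\infty$. Grönwall's inequality gives $V_\tau\to\Psi^{\nu_i}_\tau(G_i(z))$ for each $\tau>0$.

For a large fixed $\tau$, this limit is in the invariant cone of $\xi$. The error is uniformly small from that time on. Hence $V$ stays in the cone and $V'\to\xi$. ∎

### A.2 Proof of Theorem 3

Let $\mathcal O$ be the set of tuples $(y_i)$ for which some finite target and some $\beta>0$ put each $y_i$ in the cell of $\beta x_i$. This set is open. If $G$ is the map of Lemma 2 for an atom at the origin, Lemma 3 gives
$$(G(y_i))\in\mathcal O\quad\Longrightarrow\quad(y_i)\in\mathcal O.\tag{5}$$

We use two families of such maps. Each changes only the coordinate $u=y\cdot e$ along a unit vector $e$.

- The target $p\delta_{-e}+(1-p)\delta_0$ gives $u\mapsto\Phi^{-1}\big((\Phi(u)-p)/(1-p)\big)$. As $p\to0$, the planar map is $y-pM(y\cdot e)e+O(p^2)$ locally uniformly, where
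$$M(u)=\frac{1-\Phi(u)}{\varphi(u)}=\int_0^\infty e^{-ut-t^2/2}dt.$$
- A symmetric target on $\{-e,0,e\}$ with central cell $\{|u|<p\}$ gives a *strip map* of half-width $p$. As $p\to0$, it sends the coordinate $pu$ to $\vartheta(u)+o(1)$, locally uniformly for $|u|<1$. Here $\vartheta(u)=\Phi^{-1}((1+u)/2)$.

**Step 1: bending an axis.** Fix distinct reals $u_i$ and arbitrary reals $b_i$. We claim that a composition of maps from the first family sends
$$(0,u_i)\longmapsto\big(pb_i+o(p),\,u_i+O(p)\big)\qquad\text{for all }i.$$
With $e=(\pm\sqrt{1-\tau^2},\tau)$, we can produce any real multiple of $(M(\tau u_i))_i$ as the first-order horizontal displacement. Displacements add under composition, so it suffices that these vectors span $\mathbb R^n$ as $\tau$ ranges over $(-1,1)$.

Suppose $\sum_ic_iM(\tau u_i)\equiv0$. No derivative of $M$ vanishes at zero, so $\sum_ic_iu_i^l=0$ for every $l\ge0$. Hence all $c_i$ vanish. The claim also holds with the axes exchanged.

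**Step 2: one tuple on the vertical axis.** A product target can have arbitrary cell thresholds. Thus $(y_i)\in\mathcal O$ whenever, in each coordinate, every strict inequality among the $x_i$ also holds among the $y_i$.

Choose distinct $q_i\in(-1,1)$ respecting the strict inequalities among the second coordinates of the $x_i$. Apply Step 1 with $b_i$ equal to the first coordinate of $x_i$. By (5), $((0,\vartheta(q_i)))_i\in\mathcal O$.

**Step 3: all small tuples on the horizontal axis.** By openness, there is $r_0>0$ such that $((u_i,\vartheta(q_i)))_i\in\mathcal O$ whenever $\max_i|u_i|<r_0$. Suppose also that the $u_i$ are distinct. Bend $(u_i,0)$ to $(u_i+O(p),pq_i+o(p))$, then apply the strip map with $e=e_2$ and half-width $p$. The images tend to $(u_i,\vartheta(q_i))$. Hence $((u_i,0))_i\in\mathcal O$.

**Step 4: general tuples.** Suppose $y_i^\kappa\to y_i$ as $\kappa\to0$, and the $y_i$ have distinct first coordinates. Fix a large $A$. The strip map with $e=e_1$ and half-width $A\kappa$ sends $\kappa y_i^\kappa$ to $(\vartheta(y_i\cdot e_1/A),0)+o(1)$. By Step 3, $(\kappa y_i^\kappa)\in\mathcal O$ for all small $\kappa$.

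Now choose $e$ with $e\cdot e_1\ne0$ and all $z_i\cdot e$ distinct. The preceding paragraph shows that $(\vartheta(\kappa z_i\cdot e)e)_i\in\mathcal O$ for some small $\kappa$. This tuple is the limit, as $\alpha\to0$, of the images of $(\alpha z_i)$ under the strip maps along $e$ of half-width $\alpha/\kappa$. Openness and (5) finish the proof. ∎

### A.3 Proof of Proposition 1

Define
$$F_i(\lambda,s)=\int_0^1\Phi(s-\lambda Q_i(u))\,du,\qquad f_i=\partial_sF_i.$$
Let $F_*$ be the same expression with $Q_i(u)$ replaced by the midpoint of the block of $u$. In the Taylor expansion about these midpoints, the linear term vanishes by the mean condition. Hence $|F_i-F_*|\le\lambda^2/N^2$.

Let $w_i(\lambda,z)$ be the planar weights (4). The three-dimensional drift is
$$m=\frac{\big(\sum_iw_if_ix_i,\ -\sum_iw_i\partial_\lambda F_i\big)}{\sum_iw_if_i}.\tag{6}$$
Along a trajectory $(z_\lambda,s_\lambda)$, put $U_\lambda=\sum_iw_iF_i$. Then $U_0=\Phi(s)$. By (6), the derivatives of the $F_i$ cancel, leaving
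$$U_\lambda'=\sum_iw_i'\,(F_i-F_*).$$

Differentiating (4) gives $|w_i'|\le C(|z_\lambda|+\lambda)\sum_{j\ne i}w_iw_j$. The law of $z_\lambda$ is exactly $\sum_ip_iN(\lambda x_i,I)$. Its density times $w_iw_j$ is at most $\sqrt{\varphi(z-\lambda x_i)\varphi(z-\lambda x_j)}$. Consequently,
$$\mathbb E\sum_i|w_i'|\le C(1+\lambda)e^{-\lambda^2\Delta^2/8},\tag{7}$$
with $C$ and $\Delta$ depending only on the planar target. Thus $U_\infty$ exists and
$$\mathbb E|U_\infty-\Phi(s)|\le C/N^2.\tag{8}$$
Since $w_I\to1$ and $s_\lambda/\lambda\to\xi$, the number $U_\infty$ lies in the closure of the interval $Q_I^{-1}(\xi)$.

As $N\to\infty$, all $f_i$ converge locally uniformly to the same positive function. By (6), $z_\Lambda\to\Psi_\Lambda(z)$ for each fixed $\Lambda$. Also,
$$\mathbb P(I\ne i(z))\le\mathbb E\big[1-w_{i(z)}(\Lambda,z_\Lambda)\big]+\int_\Lambda^\infty\mathbb E\sum_i|w_i'|\,d\lambda.$$
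Letting $N\to\infty$ and then $\Lambda\to\infty$, and using (7), gives $\mathbb P(I\ne i(z))\to0$.

The $Q_i$ have $O(N)$ jumps in total, and $\Phi(s)$ is uniform. With probability tending to one, no jump lies within $N^{-3/2}$ of $\Phi(s)$. Together with (8), this proves $\mathbb P(\mathcal B)\to0$. Finally,
$$N|\xi-\Phi(s)|\le1+N|U_\infty-\Phi(s)|,$$
so (8) gives the weighted conclusion. ∎

## B Proof of Lemma 1

**Which strips meet.** Within every site, the first components of the labels are nondecreasing from left to right. Its open strips therefore never overlap. If two of them have different labels, their closures are disjoint from time $\lambda_0$ on.

Strips from sites $i\ne j$, with labels $x,x'$, can touch at time $\tau\lambda_*$ only if
$$|P_i-P_j+\tau(x-x')|\le1/50.$$
An oblique difference of labels has absolute slope $1/2$, $1$ or $2$. A difference of centers has the form $(10a,b)\ne0$, with integers $|a|\le4$ and $|b|\le2$. It has distance more than $0.4$ from each line through the origin with one of those slopes. Hence the strips can touch only if they form one of the following.

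- A *row inversion*: they are in the same row, their labels have equal second components, and the left label has the larger first component.
- A *column inversion*: they are in the same column, their labels have equal first components, and the lower label has the larger second component.

All these contacts occur between times $\lambda_0$ and $50\lambda_*$. In particular, a regular path moves with its initial strip until $\lambda_0$.

**Collisions sort the labels.** Suppose there are no column inversions, and group the strips by the second component of their labels. After $\lambda_0$, different groups have disjoint closed supports. A regular path therefore stays in one group. In a frame moving vertically with that group, it stays on one horizontal line.

Let $F(\lambda,u)$ be the group's mass on that line to the left of $u$. This function is Lipschitz. Off the strip edges, $\partial_uF$ is the density and $-\partial_\lambda F$ is the momentum. Thus $F$ is constant along the path.

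After $50\lambda_*$, the material on the line is ordered by velocity. The new labels are therefore obtained by sorting the old ones within the group, preserving their masses. This is the usual one-dimensional monotone rearrangement (Liu et al., 2023). If there are no row inversions, the same argument applies to vertical lines.

**The five transitions.** The table in Section 5 gives the following complete list of inversions.

| State | Inversions | Result of sorting |
|---|---|---|
| $\Sigma_{\rm in}$ | Row: ∘ in 1 with ← in 6 and 8 | ∘ fills site 8 and the rightmost width $\varepsilon$ of site 6; site 1 becomes ← |
| $\Sigma_0$ | Column: ∘ in 6 with ↓ in 7 | The active strips of 6 and 7 exchange labels |
| $\Sigma_1$ | Row: ↘ in 4 with ↓ in 6; → in 3 with ∘ in 7 | The active strips exchange labels in each pair |
| $\Sigma_2$ | Column: ↑ in 2 with ∘ in 3; ∘ in 5 with ↓ in 4 | The active strips exchange labels in each pair |
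| $\Sigma_3$ | Row: ∘ in 2 with ← in 4 and 6; ∘ in 4 with ← in 6 | Both active ∘ strips become ←; ∘ fills the rightmost width $2\mu$ of the fresh part of 6 |

After the last transition, every former active strip carries its site's used label. The used width is then $2\mu-\varepsilon$, so the state is $\Sigma_0(2\mu)$. ∎

## C Proofs of the lower bounds

### C.1 A model layer

The constants in this subsection are fixed once and do not depend on $k$ or $\varepsilon$.

**The planar target.** Choose points $p_x\in\mathbb R^2$ for $x\in\mathcal A$, and put $u_j=p_{x(j)}+x(j)-P_j$. For a generic choice:

- the fourteen points $P_j,p_x$ are distinct, and no $u_j$ belongs to $\mathcal A$;
- the points $p_x+\tau x$ are distinct for every $\tau\ge0$;
- the points $P_j+\tau u_j$ are distinct for every $0\le\tau<1$.

For the last property, sites with equal fresh labels have difference $(1-\tau)(P_i-P_j)$. For other sites, we make the initial and final differences nonparallel.

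Theorem 3 gives a target $\rho^0$ with $\alpha P_j$ in the cell of $\beta u_j$, and $\alpha p_x$ in the cell of $\beta x$. Scaling a target only rescales time in (2). We may thus assume that its atoms have norm at most $1/50$ and that $\lambda_*=\alpha/\beta\ge1$. Write $T(z)$ for its 1-RF map.

**The supplies.** In the cell of $\beta x$, let $B_x$ be the preimage under $G$ of a small open axis-parallel square centered at $G(\alpha p_x)$. By Lemma 2, $B_x$ is open and has arbitrarily small diameter. Choose the squares so that the sets $\overline B_x+\lambda\beta x$ are disjoint for every $\lambda\ge0$. Fix $\delta>0$ such that each $B_x$ contains the $\delta$-ball about $\alpha p_x$. If $\rho^0$ has $n_0$ atoms, put
$$\theta=\frac{2\pi}{n_0+6}\inf_{\bigcup_xB_x}\varphi>0,\qquad\tau_0=\min\{1/2,\ \delta/\lambda_*\}.$$

**The pits.** Choose $0<h\le1/100$ so that, whenever $r,\varepsilon\le2h$, site $j$ lies in the cell of $\beta u_j$ and has diameter at most $\alpha/100$. Put $\omega=h/\lambda_*$.

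Choose $0<h_1<\theta\tau_0h$ so that the following holds whenever $r,\varepsilon\le2h_1$. The sites have diameter at most $\delta/2$. When moved with velocities $\beta u_j$, they have disjoint closures until time $(1-\tau_0)\lambda_*$.

For $0<\varepsilon\le h_1/4$, define
$$g(z)=\min\big\{h,\ \inf\{\sigma\ge0:z\text{ lies in a site of side }h_1+\sigma\}\big\},$$
$$W=\{(z,\sigma):g(z)<\sigma<1\},\qquad\Omega=W\cap\{\sigma<h_1\}.$$
The function $g$ is 1-Lipschitz, since $2\sup\Phi'<1$. It equals $h$ on every $B_x$. The section of $\Omega$ at height $\sigma\in(0,h_1)$ consists of the sites of side $h_1+\sigma$.

The *model layer* is the measure on lines starting in $W$ with density $\varphi(z)$ and velocity
$$(T(z),0)\quad\text{if }z\in\textstyle\bigcup_xB_x,\qquad(T(z),\omega)\quad\text{otherwise}.$$
We call $B_x\times(h,1)$ the *supply* of $x$. The total density is always at most $(n_0+6)/(2\pi)$. Inside a moving supply, the vertical drift is therefore at most $(1-\theta)\omega$.

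**Lemma 4 (Filling the pits).** *Let a Lipschitz solution of (2) for the model layer start in the $j$-th pit of $\Omega$. Suppose it spends zero time where the density vanishes, and zero time at height $h$. Its velocity is $(\beta u_j,\omega)$ until $\lambda_*/2$, and $(\beta x(j),0)$ after $2\lambda_*$.*

*Proof.* Until $(1-\tau_0)\lambda_*$, the moving pits are disjoint and lie below all other material, including the supplies. The path thus moves with its pit.

At that time, its planar position is within $\delta/2+\delta/25$ of $\alpha p_{x(j)}+\lambda\beta x(j)$. Relative planar speeds are at most $1/25$. Hence its planar position lies in $B_{x(j)}+\lambda\beta x(j)$ throughout $[(1-\tau_0)\lambda_*,(1+\tau_0)\lambda_*]$.

Below height $h$ the path rises at speed $\omega$, so it reaches that height by time $\lambda_*$. It then lies inside the supply until $(1+\tau_0)\lambda_*$, since its height is nondecreasing and at most $h_1+2h<1$. At the end of this period,
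$$\sigma-\omega\lambda\le h_1-\theta\omega\tau_0\lambda_*<0.$$
All rising material satisfies $\sigma-\omega\lambda>0$, and the supplies never meet. The path therefore moves with its supply from then on. ∎

### C.2 Stability of a layer

Fix $k\ge2$ and set
$$\varepsilon=\varepsilon_k=2^{-\max\{0,\lfloor(k-4)/4\rfloor\}}\,h_1/4.$$
Define labelings of $\Omega$, section by section, by
$$\Gamma_2=\Sigma_{\rm in},\qquad\Gamma_{3+4i+l}=\Sigma_l(2^i\varepsilon)\quad(0\le l\le3).$$
Lemma 1 applies to all transitions up to $\Gamma_k$. For $k\ge3$, the last transition changes the labels on a set of mass at least $h_1^3/4$.

Introduce two moving boundaries and the corridor between them:
$$\psi_-=\sigma-g(z)+\lambda/10,\qquad\psi_+=1+\lambda/10-\sigma,\qquad\mathcal W=\{\psi_->0,\ \psi_+>0\}.$$
A line is *slow* if its vertical velocity is $0$ or $\omega$. It is *stray* if $\psi_-$ or $\psi_+$ changes sign along it.

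Rectification, in the form (2), is defined in the same way for finite measures on lines. Let $\pi_n$ be such measures, each with finitely many velocities, satisfying:

- **(H1)** The starting points have density at most $2\varphi(z)$, converging pointwise to $\varphi(z)$.
- **(H2)** Planar speeds are at most $1/20$. Every line is slow or has vertical speed at least $1/5$. There are exactly six velocities with vertical component zero, written $(x^n,0)$ for $x\in\mathcal A$, and $x^n\to\beta x$.
- **(H3)** The mass of stray lines tends to zero.
- **(H4)** At each time, the density and momentum of the slow lines converge in $L^1$ to those of the model layer.

**Proposition 2.** *Take any successive rectifications of $\pi_n$, numbered $2,\dots,k$. In round $i$, all but $o(1)$ of the mass starting in $\Omega$ ends at $(x^n,0)$, where $x=\Gamma_i(Y_0)$. In round $k$, the path measures $\mathbb P_n$ satisfy*
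$$\liminf_n\int_{\{Y_0\in\Omega\}}\big|\Pi(Y_{\lambda_0}-Y_0-\lambda_0Z_1)\big|^2d\mathbb P_n\ge c_1,\tag{9}$$
*where $c_1>0$ does not depend on $k$.*

*Proof.* **Step 1: the corridor stays isolated.** By (H2), each $\psi_\pm$ is monotone along every line and diverges linearly. Up to null sets, a non-stray line meets $\mathcal W$ exactly when it is slow and starts in $W$.

Apply Lemma 5 of Appendix D to $\min\{1,\max\{0,\psi_\pm/\kappa\}\}$, and let $\kappa\downarrow0$. The mass of paths that change sides of either boundary is at most the mass of lines that change sides of that boundary.

A path and its new line $Y_0+\lambda Z_1$ start on the same side. They also end on the same side, because $Y_\lambda/\lambda\to Z_1$. Thus (H3) persists through all rounds, and only $o(1)$ of the path mass starting in $W$ ever leaves $\mathcal W$. Conditions (H1) and (H2) persist because the marginals are preserved.

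For fixed $\Lambda$, the corridor has bounded height up to time $\Lambda$. Every line, with velocity $x$, therefore satisfies
$$\int_0^\Lambda(1+|x|)\mathbf 1_{\mathcal W}\,d\lambda\le C_\Lambda.\tag{10}$$
Stray lines thus contribute $o(1)$ to both density and momentum in $L^1(\mathcal W\cap\{\lambda\le\Lambda\})$.

**Step 2: limits of paths.** We argue by induction on the round $i$. For $i=2$, put $\mathcal U=\mathcal W$, and let $f,m$ be the density and drift of the model layer. For $i\ge3$, put $\mathcal U=\mathcal W\cap\{\sigma<h_1\}$, and let $f,m$ be those of the state $\Gamma_{i-1}$ on $\Omega$, with zero vertical velocity. Set $m=0$ where $f=0$.

Let $f_n,J_n$ be the density and momentum of the measure being rectified. We have
$$f_n\to f,\qquad J_n\to fm\qquad\text{in }L^1(\mathcal U\cap\{\lambda\le\Lambda\}).\tag{11}$$
For $i=2$, this follows from (H4) and Step 1. For $i\ge3$, the non-stray lines meeting $\mathcal U$ start in $\Omega$. The claim then follows from the induction hypothesis, (H1), (H2) and continuity of translation in $L^1$.

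Restrict the path measures to $Y_0\in\Omega$. By Jensen's inequality and (10), the integral of $(|Y'|-1)_+\mathbf 1_{\mathcal W}$ over paths and over $[0,\Lambda]$ tends to zero. Together with Step 1, this shows that the restricted measures are relatively compact for locally uniform convergence. Every limit $\mathbb P$ is carried by 1-Lipschitz paths. Its space-time marginal on $\mathcal U$ has density at most $f$.

Let $\chi\ge0$ be continuous with compact support in $\mathcal U$, and let $\widetilde m$ be bounded and continuous. Lower semicontinuity and (11) give
$$\iint\chi\,|Y'-\widetilde m|\,d\lambda\,d\mathbb P\le\lim_n\int\chi\,|J_n-f_n\widetilde m|=\int\chi\,|m-\widetilde m|f.$$
Approximating $m$ by $\widetilde m$ shows that $\mathbb P$-almost every path solves $Y'=m$ while in $\mathcal U$.

Such a path cannot leave $\mathcal U$. Both $\psi_\pm$ increase along it, and for $i\ge3$ its height is constant. By the marginal bound, it almost surely spends zero time in $\{f=0\}$ and in any prescribed null set.

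Lemma 4 therefore applies when $i=2$, and Lemma 1 applies in each section when $i\ge3$. In both cases, the limit path has velocity $(\beta\Gamma_i(Y_0),0)$ after time $50\lambda_*$.

**Step 3: endpoints.** Fix $x\in\mathcal A$. For limit paths with final label $x$, the eventual value of $Y_\lambda-\lambda(\beta x,0)$ lies in a fixed compact subset of
$$D=\{|z|<R_0\}\times(-1,2),$$
for a suitable $R_0$.

Take $\Lambda$ large. The tube $D+\lambda(x^n,0)$, $\lambda\ge\Lambda$, lies in $\mathcal W$. A line with a different velocity that meets this tube is either stray, or slow and starts in $W$. In the second case it cannot be rising, since $\omega\Lambda>2$. It thus has another of the six horizontal velocities and, for large $n$, starts at $|z|\ge\beta\Lambda/2-R_0$. The total mass of these lines is at most
$$o(1)+2\int_{|z|\ge\beta\Lambda/2-R_0}\varphi.\tag{12}$$

Apply Lemma 5 on $[\Lambda,\infty)$ to $\mathrm{dist}(y-\lambda(x^n,0),D^c)$. Its variation is zero on lines with velocity $(x^n,0)$. On any other line it is at most $\operatorname{diam}D$, by convexity of $D$. Among paths at a fixed positive depth in the tube at time $\Lambda$, the mass that later exits is thus bounded by a constant times (12).

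A path that stays in the tube has $Z_1=(x^n,0)$. Letting $n\to\infty$ and then $\Lambda\to\infty$ completes the induction.

**Step 4: deviation from a line.** In round $k$, limit paths keep their initial velocity until $\lambda_0$. On a set of mass at least $h_1^3/4$, their final planar velocity differs from it by at least $\beta d_0$, where
$$d_0=\min\{1,\min_j|u_j-x(j)|\}>0.$$
Steps 2 and 3 give (9) with $c_1=(\lambda_0\beta d_0)^2h_1^3/4$. ∎

### C.3 Proof of Theorem 1

First take $d=3$. We construct targets indexed by $n$ and show that every sufficiently large $n$ works. Write $g_k$ for the function $g$ with $\varepsilon=\varepsilon_k$.

**Refining the planar target.** Split atoms of $\rho^0$ as in Lemma 3.

- Split each $\beta x$, $x\in\mathcal A$, using a $3\times3$ product target whose central cell is the square defining $B_x$.
- Split each distinct $\beta u_j$ using a product target whose cells have diameter at most $1/n$, apart from cells of total mass at most $1/n$.

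As $\eta\to0$, the new cells converge in measure to the preimages of the product cells under the maps $G$. Taking these preimages does not increase diameters, by Lemma 2.

Call the resulting atoms $x_i$. Set $q_i=0$ for the six central atoms and $q_i=\omega$ for all others. Let $g_{ik}$ be the value of $g_k$ at some point of the limiting cell of $x_i$. The function $g_k$ is 1-Lipschitz and is constant outside the cells of the $\beta u_j$. We can therefore choose $\eta=\eta_n$ small enough that, for every $2\le k\le K$, as $n\to\infty$:

1. $\int|g_{i(z)k}-g_k(z)|\varphi(z)\,dz\to0$.
2. The lines starting in $\{g_{i(z)k}<\sigma<1\}$, with density $\varphi(z)$ and velocity $(x_{i(z)},q_{i(z)})$, satisfy (H4).

For the second property, we use $L^1$ continuity of translation on the finitely many limiting cells, uniformly for $\lambda\le n$.

**Adding the third coordinate.** Take $N$ large, depending on $n$. Among the blocks contained in $(1/4,3/4)$, assign $\lfloor a_kN/3\rfloor$ to each $k\ge2$. On unassigned blocks, let every $Q_i$ equal the midpoint.

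For an assigned block $b$, let $\xi_b$ be its midpoint, and write its preimage under $\Phi$ as $(s_b-\ell_b,s_b+2\ell_b)$. Uniformly in $b$,
$$\ell_b\le1.1/N,\qquad N\ell_b\varphi(s_b)\to1/3.$$
If $b$ is assigned to $k$, set
$$Q_i\big(\Phi(s_b+\ell_b\sigma)\big)=\xi_b+\ell_b\begin{cases}-1/4,&-1<\sigma<g_{ik},\\ q_i,&g_{ik}<\sigma<1,\\ \bar q_{ib},&1<\sigma<2.\end{cases}$$
Here $\bar q_{ib}$ is chosen to make the block mean equal to $\xi_b$. As $N\to\infty$, it approaches $(1+g_{ik})/4-q_i(1-g_{ik})$, so it lies in $(1/5,1/3)$. The $Q_i$ therefore meet the conditions of Proposition 1. The resulting target is finite and lies in $[-1,1]^3$.

**Checking the hypotheses.** For block $b$, replace starting height $s$ by $(s-s_b)/\ell_b$, and vertical velocity $\xi$ by $(\xi-\xi_b)/\ell_b$. Divide masses by $\ell_b\varphi(s_b)$. By (2), these changes commute with rectification; compare Hertrich et al. (2025).

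Conditions (H1) and (H2) hold. In particular, values from other blocks differ from $\xi_b$ by at least $1/(2N)>\ell_b/5$. By properties 1 and 2, the ideal coupling
$$(z,s)\mapsto\big(x_{i(z)},Q_{i(z)}(\Phi(s))\big)$$
also satisfies (H3) and (H4).

The actual coupling $\pi^1$ differs from it only on $\mathcal B$. In either coupling, a line can be slow or stray for $b$ only if $b$ lies between the blocks of $\Phi(s)$ and $\xi$, inclusive. There are at most $2+N|\xi-\Phi(s)|$ such blocks.

By Proposition 1, we can choose $N=N_n\to\infty$ so that the rescaled mass of the relevant part of $\mathcal B$, summed over assigned blocks, is at most $N/n^2$. For all but $N/n$ assigned blocks, this mass is at most $1/n$. Call these blocks *good*. Every sequence of good blocks assigned to a fixed $k$ satisfies (H1)–(H4).

**Summing over blocks.** Proposition 2 allows any choice of good blocks and rectifications. For large $n$, the integral in (9) is therefore at least $c_1/2$, uniformly over these choices. In the original normalization, each good block contributes at least $c_1/(8N)$.

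If $k\ge2$ and $a_k>0$, at least $a_kN/4$ good blocks are assigned to $k$ once $n$ is large. Their starting regions are disjoint. By (3),
$$S(\mathcal Z^k)\ge\frac{c_1a_k}{32\lambda_0(1+\lambda_0)}.$$

**The first round.** By (4), as $\lambda\to0$ we have $(Y_\lambda-Y_0)/\lambda\to\mathbb EX_1$ in $L^2$, uniformly over finite targets in $[-1,1]^3$. The third coordinate of our target has variance tending to $1/12$. Taking a small universal $\lambda$ in (3) gives a universal lower bound on $S(\mathcal Z^1)$.

**Higher dimensions.** Append zero coordinates to the target. The extra coordinates of $Y$ are then constant. Conditional on almost every value of these coordinates, the first three coordinates form a reflow sequence for the original target. Indeed, the drift disintegrates, and the conditional marginals agree at rational times and hence at all times. The same lower bound follows. ∎

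### C.4 Proof of Theorem 2

Use the construction with $a_k=1$. In every section of $\Gamma_{k-1}$, some inverted pair of strips has widths and heights at least $h_1/4$ and crosses completely at relative speed $\beta$. Their densities are bounded below independently of $k$.

Write $f_x$ for the density of the material with label $x$. Averaging over time gives two distinct labels $x,x'$ and a time $\bar\lambda\in[\lambda_0,50\lambda_*]$ with
$$\int\min\{f_x,f_{x'}\}(\bar\lambda,y)\,dy\ge c_2,$$
where $c_2>0$ is universal. By Proposition 2, the corresponding two atoms of each good block overlap by at least $c_2/2$ for large $n$.

For every planar vector $a$,
$$f_x|\beta x-a|^2+f_{x'}|\beta x'-a|^2\ge\tfrac12\beta^2\min\{f_x,f_{x'}\}.$$
Different blocks have different atoms. Summing over good blocks therefore gives
$$\mathbb E|X_1-m(\bar\lambda,X_0+\bar\lambda X_1)|^2\ge c_3$$
under $\pi^{k-1}$, with $c_3>0$ universal.

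Now multiply the target by $\bar\lambda$. This maps reflow sequences bijectively to reflow sequences and moves time $\bar\lambda$ to $\lambda=1$, that is, to $t=1/2$. The new target lies in $[-R,R]^3$ with $R=50\lambda_*$. The Euler output is $\widehat X=\mathbb E[X_1\mid X_{1/2}]$, and
$$W_2(\widehat\rho^{\,k},\rho)\ge\|X_1\|_{L^2}-\|\widehat X\|_{L^2}=\frac{\mathbb E|X_1-\widehat X|^2}{\|X_1\|_{L^2}+\|\widehat X\|_{L^2}}\ge\frac{\lambda_0c_3}{2\sqrt3}.\qquad∎$$

## D Auxiliary result

**Lemma 5 (Rectification reduces variation).** *Suppose $X_0$ has a density and $X_1$ takes finitely many values. For every rectification, every Lipschitz function $\psi(\lambda,y)$ and every time interval $I$,*
$$\mathbb E\int_I\Big|\frac d{d\lambda}\psi(\lambda,Y_\lambda)\Big|d\lambda\le\mathbb E\int_I\Big|\frac d{d\lambda}\psi(\lambda,X_0+\lambda X_1)\Big|d\lambda.$$

*Proof.* The two processes have the same absolutely continuous marginals. By Rademacher's theorem, the chain rule applies to both at almost every time, almost surely. The derivatives are $\partial_\lambda\psi+m\cdot\nabla\psi$ and $\partial_\lambda\psi+X_1\cdot\nabla\psi$. The first expression is the conditional expectation of the second given the position. Jensen's inequality proves the claim. ∎
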